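# When Delay Outweighs Data Rate: Sharp Pole-Only Bounds for Output Feedback Control over Digital Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy linear time-invariant (LTI) plant, controlled over a channel with constant delay $h$, cannot attain a quadratic cost below a floor $D_h$. This paper asks what average data rate brings the cost within a factor $1+\varepsilon$ of that floor, in the worst case over the zeros, noise covariances and cost weights. Process and sensor noises are independent and Gaussian, and codes have variable length and shared randomness. For single-input plants of order $n\le h$, the required signal-to-noise ratio (SNR) is bounded in terms of $\varepsilon$, $h$ and the poles alone. The constant is optimal for every set of poles and every such delay. The worst-case rate in excess of the stabilization rate is infinite for $1\le h<n$. For $h\ge n$ and $0<\varepsilon\le1$, it equals

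$$\frac12\log_2\frac{(h+n)!\,(h-n)!}{\varepsilon\,(h!)^2}$$

to within $1.76$ bits. A corresponding result is proved for plants with several inputs.

## I. INTRODUCTION

Both finite data rate and transmission delay degrade the performance of networked control systems. For stabilization, the rate requirement is simple: it is determined by the unstable poles [2], and the same number governs the SNR needed over a Gaussian channel [3].

Performance is more involved. Following [4], the minimal rate for a given quadratic cost has been characterized, up to a coding gap, by an SNR optimization [5] and by a semidefinite program [6]. Explicit bounds in terms of noise statistics and Riccati solutions appear in [7], and nonlinear plants are treated in [8].

Delay is considered in [9] for SNR-constrained stabilization and in [10] for scalar plants. The closest work is [1], where the rate needed over a channel with constant delay is bounded below by an SNR optimization over LTI filters. In [11], this bound is attained to within about $1.254$ bits and is extended to random delays. These results require a new optimization for every plant and delay. Yet in the example of [1], about three bits bring the cost close to its floor at each delay tested.

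In this paper, we ask whether that observation reflects a general law. Is there a rate, computable from the poles alone, beyond which quantization matters less than delay? The answer is yes when the delay is at least the order of the plant, and no for shorter positive delays.

As the first contribution, we bound the loss due to finite SNR by a multiple of the loss due to delay, and find the best multiple for every set of poles. Secondly, we find the worst case over the poles as well. Up to a bounded term, a relative accuracy $\varepsilon\le1$ costs $\frac12\log_2(1/\varepsilon)$ bits above the stabilization rate, plus a penalty. For a single input, the penalty is about $n$ bits at $h=n$, and it becomes bounded once $h$ is of order $n^2$.

The second step needs the least norm of a monic multiple, of given degree, of a given polynomial. By Szegő's theorem, this norm tends to the Mahler measure. Effective versions appear in [12], [13], and related inequalities for exponential sums in [14]. We determine the optimal constant for each pair of degrees, which to our knowledge has not been published. The proof borrows the link between Wronskians and the Bethe ansatz from [15], [16], and is given in full.

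Section II fixes the notation and Section III states the problem. Section IV contains the results, Section V an example, and Section VI the conclusions. The polynomial inequality is proved in the Appendix.

## II. NOTATION AND PRELIMINARIES

We write $\log$ for the binary logarithm, $\mathcal E$ for expectation, and $y^k$ for $(y_0,\dots,y_k)$. The complex variable is $\zeta$, and $\int f$ is the mean of $f$ over the unit circle. Put

$$\|f\|^2=\int|f|^2,\qquad M(f)=\exp\int\ln|f|.$$

By Jensen's inequality, $M(f)\le\|f\|$. The coefficient of $\zeta^j$ in a polynomial $q$ is $q_j$. If $q$ is monic, its Mahler measure $M(q)$ is the product of $\max(1,|\lambda|)$ over its zeros $\lambda$. The measure $M$ is continuous on polynomials of bounded degree.

For a real monic polynomial $a$ of degree $n\ge1$, define

$$\gamma_m(a)\triangleq\min\{\|q\|^2-1:\ q\text{ is a monic multiple of }a\text{ of degree }m\},\tag{1}$$

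with $\gamma_m(a)=\infty$ for $m<n$. This least-squares problem has a real minimizer. Its dual form, for $m\ge1$, is

$$\gamma_m(a)=\sup_g\frac{g_m^2}{g_0^2+\dots+g_{m-1}^2},\tag{2}$$

where $g$ ranges over the real solutions of the recurrence $\sum_i a_ig_{j+i}=0$ with nonzero denominator. Indeed, the relation $g_m=-\sum_{j<m}q_jg_j$ holds for all solutions exactly when $a$ divides $q$, and the norm of a functional on a subspace is the least norm of a vector representing it. For $m<n$, the values $g_0,\dots,g_m$ are free.

Finally, for $m\ge n$, let

$$c(n,m)\triangleq\frac{(m+n)!\,(m-n)!}{(m!)^2}=\prod_{k=1}^n\frac{m+k}{m-k+1}.$$

Estimating each factor gives

$$\frac{n^2}{m+1/2}\le\ln c(n,m)\le\frac{n^2}{m-n+1}.\tag{3}$$

## III. PROBLEM STATEMENT AND SETUP

The plant has input $u_k\in\mathbb R^p$, sensor output $y_k$ and error signal $z_k$:

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad z_k=Z_xx_k+Z_uu_k.$$

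*Assumption 3.1:* The pair $(A,B)$ is stabilizable and $(C,A)$ is detectable. The initial state and the stationary white noises $w$ and $v$ are mutually independent, zero-mean and Gaussian. Their covariances may be singular.

This assumption is in force throughout. We let $a$ be a real monic polynomial of degree $n$ with $a(A)=0$, such as the characteristic or minimal polynomial. We let $\mu$ be the Mahler measure of the characteristic polynomial, so that $\log\mu$ is the stabilization rate [2].

*Remark 3.1:* Correlated noises, and noise entering $z$ directly, are handled by appending the noise to the state. This replaces $a$ by $\zeta a$, so all plants of [1] are covered with $n+1$ in place of $n$.

The encoder and decoder share side information $\theta$, independent of $(x_0,w,v)$. At time $k$, the encoder maps $(y^k,\theta)$ to a binary word of expected length $R(k)$. The code is prefix-free given $\theta$ and the earlier words. The input $u_k$ is a function of $\theta$ and the words sent up to time $k-h$.

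The average data rate and the cost $\sigma_z^2$ are the upper limits of the time averages of $R(k)$ and $\mathcal E|z_k|^2$. Let $\mathcal R(D)$ be the infimum rate over schemes with $\sigma_z^2\le D$ that keep the second moments of $x$ and $u$ bounded.

Let $D_h$, denoted $D_{inf}(h)$ in [1], be the infimum cost over stabilizing LTI controllers with delay $h$ and no rate constraint. The quantity of interest is

$$\Delta_p(n,h,\varepsilon)\triangleq\sup\big[\mathcal R((1+\varepsilon)D_h)-\log\mu\big].\tag{4}$$

The supremum is over all plants with $p$ inputs, with $D_h>0$, and with minimal polynomial of degree at most $n$.

We also use the auxiliary LTI loop of [1]. Its channel is $r_k=t_k+\eta_k$, where $\eta$ is independent white Gaussian noise with covariance $\sigma^2I_p$. LTI filters produce $t_k$ from $(y^k,r^{k-1})$ and $u_k$ from $r^{k-h}$. With $S$ the steady-state covariance of $t/\sigma$, define

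$$\mathcal I(D)\triangleq\inf\tfrac12\log\det(I+S)$$

over all internally stable loops of this kind with $\sigma_z^2\le D$. For $p=1$, we have $\mathcal I(D)=\frac12\log(1+\varphi(D))$, where $\varphi(D)$ is the minimal SNR studied in [1].

Entropy-coded dithered quantization [5], [11] gives

$$\mathcal R(D)\le\mathcal I(D)+\tfrac p2\log\tfrac{\pi e}{6}+1.\tag{5}$$

To recall why, quantize each component of $t$ with subtractive dither and step $\sqrt{12}\,\sigma$. This makes $\eta$ uniform and preserves all second moments. The entropy of the index given the dither is $I(t_k;r_k)$, and the Gaussian bound on the entropy of $r_k$ gives the first two terms of (5). Prefix coding adds at most one bit.

## IV. MAIN RESULTS

For $1\le m\le h$ and $D>D_h$, put

$$\rho\triangleq\frac{D-D_{h-m}}{D-D_h}\ge1.$$

Thus $\rho-1$ is the loss caused by the last $m$ samples of delay, divided by the loss allowed for the channel noise.

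Call the plant *regular* if $[Z_x\ Z_u]$ has full column rank and both noise covariances are positive definite. For such a plant, LQG theory [17], [18] provides a matrix $\Lambda\succ0$, a gain $K$ with $A+BK$ stable, and a stable Kalman filter

$$\hat x_k=A\hat x_{k-1}+Bu_{k-1}+\omega_k.$$

In steady state, the correction $\omega$ is white with a covariance $\Omega$, and $(A,\Omega^{1/2})$ is stabilizable. Every stable linear loop satisfies

$$\sigma_z^2=D_0+\mathcal E|\Lambda^{1/2}(K\hat x_k-u_k)|^2.$$

Define $F_j=\Lambda^{1/2}KA^j$ and the prediction

$$\xi_k=A^h\hat x_k+\sum_{j=0}^{h-1}A^jBu_{k+h-1-j}.$$

Then $\xi_{k+1}=A\xi_k+Bu_{k+h}+A^h\omega_{k+1}$ and $\hat x_{k+h}=\xi_k+\sum_{j<h}A^j\omega_{k+h-j}$. The last sum is independent of $(\xi_k,u_{k+h})$, and the law $u_{k+h}=K\xi_k$ is stabilizing. Consequently,

$$\sigma_z^2=D_h+\mathcal E|\Lambda^{1/2}(K\xi_k-u_{k+h})|^2,\qquad D_{j+1}-D_j=\operatorname{tr}F_j\Omega F_j^T.\tag{6}$$

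Each pair $(F_j,A)$ is detectable, because an eigenvector of $A$ annihilated by $K$ is also an eigenvector of $A+BK$.

The next lemma uses a Kalman-filter coder of the type in [4], [6]. The new point is that its SNR is controlled by a telescoping sum of the increments in (6).

***Lemma 4.1:*** Let the plant be regular, $1\le m\le h$ and $D>D_h$. Suppose that real $p\times p$ matrices $Q_j$ and $\Gamma\succ0$ satisfy

$$F_m+\sum_{j<m}Q_jF_j=0,\qquad\sum_{j<m}Q_jQ_j^T\preceq\Gamma.\tag{7}$$

Then $\mathcal I(D)\le\frac p2\log\big(1+\rho\,[\det(I+\Gamma)^{1/p}-1]\big)$.

*Proof:* For each $\sigma>0$, consider the Riccati equation

$$\Sigma=APA^T+\Omega,\qquad P=\Sigma-GF_h\Sigma,\qquad G=\Sigma F_h^T(F_h\Sigma F_h^T+\sigma^2I)^{-1}.$$

By detectability and stabilizability, it has a solution with $A-AGF_h$ stable and $\Sigma\succeq P\succeq0$. This solution is continuous in $\sigma$. Use the scheme

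$$\begin{aligned}d_k&=\xi_k-(A+BK)\bar\xi_{k-1},&t_k&=F_0d_k,\\ \bar\xi_k&=(A+BK)\bar\xi_{k-1}+A^hGr_k,&u_{k+h}&=K\bar\xi_k.\end{aligned}$$

The encoder can compute $\xi_k$, since $u^{k+h-1}$ is a stable function of $r^{k-1}$. Substitution gives

$$\xi_k-\bar\xi_k=d_k-A^hGr_k,\qquad d_{k+1}=A(d_k-A^hGr_k)+A^h\omega_{k+1}.\tag{8}$$

The matrix $A-A^{h+1}GF_0$ governing $d$ has the same characteristic polynomial as $A-AGF_h$. This follows from the determinant lemma, because $A^h$ commutes with $(\zeta I-A)^{-1}$. Without noise, the signals $\omega,d,\bar\xi,u,\xi,\hat x,x$ therefore decay in turn, and the loop is internally stable.

In steady state, (8) is solved by $d_k=A^h\tilde d_k$, where

$$\tilde d_{k+1}=A\big(\tilde d_k-G(F_h\tilde d_k+\eta_k)\big)+\omega_{k+1}.$$

Here $\tilde d_k$ has covariance $\Sigma$, and $\tilde d_k-Gr_k$ has covariance $P$. Hence $S=F_h\Sigma F_h^T/\sigma^2$, and (6) gives

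$$\sigma_z^2-D_h=\operatorname{tr}F_hPF_h^T=\sigma^2\operatorname{tr}S(I+S)^{-1}.\tag{9}$$

This quantity is continuous in $\sigma$ and tends to zero with $\sigma$. If it stays below $D-D_h$ for all $\sigma$, then $S\to0$ as $\sigma\to\infty$, so $\mathcal I(D)=0$. Otherwise, choose $\sigma$ with $\sigma_z^2=D$. Then

$$\begin{aligned}\sigma^2\operatorname{tr}\Gamma^{-1}S^2(I+S)^{-1}&=\operatorname{tr}\Gamma^{-1}F_h(\Sigma-P)F_h^T\\&\overset{(a)}{\le}\sum_{j=h-m}^{h-1}\operatorname{tr}F_j(\Sigma-P)F_j^T\\&\overset{(b)}{=}D_h-D_{h-m}+\operatorname{tr}F_hPF_h^T-\operatorname{tr}F_{h-m}PF_{h-m}^T\\&\overset{(c)}{\le}\rho\,\sigma^2\operatorname{tr}S(I+S)^{-1}.\end{aligned}\tag{10}$$

For (a), multiply the identity in (7) by $A^{h-m}$ on the right, and note that $\Gamma^{-1/2}[Q_0\ \cdots\ Q_{m-1}]$ is a contraction. For (b), substitute $\Sigma=APA^T+\Omega$, use (6), and telescope. Step (c) follows from $P\succeq0$ and (9).

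Take an orthonormal eigenbasis of $S$, with eigenvalues $s_i$. Let $1/\tau_i$ be the diagonal entries of $\Gamma^{-1}$ in this basis. For $s\ge0$ and $y>0$,

$$\ln\frac{1+s}{1+y}\le\frac{s-y}{1+y}\le\frac{s}{1+s}\Big(\frac sy-1\Big).$$

Sum this over $(s,y)=(s_i,\rho\tau_i)$. By (10), the right side sums to at most zero, so

$$\log\det(I+S)\le\sum_i\log(1+\rho\tau_i).$$

The function $\log(1+1/x)$ is convex, and the diagonal of $\Gamma^{-1}$ is majorized by its eigenvalues. Thus $\sum_i\log(1+\tau_i)\le\log\det(I+\Gamma)$. Finally, $x\mapsto\log(1+\rho(2^x-1))$ is increasing and concave on $x\ge0$, since $\rho\ge1$. Jensen's inequality completes the proof. ∎

For a single input, the lemma gives a bound in terms of the poles.

***Theorem 4.1:*** If $p=1$, $n\le m\le h$ and $D>D_h$, then

$$\varphi(D)\le\gamma_m(a)\,\frac{D-D_{h-m}}{D-D_h}.\tag{11}$$

In particular, $\varphi((1+\varepsilon)D_h)\le\gamma_h(a)(1+1/\varepsilon)$ whenever $D_h>0$ and $\varepsilon>0$.

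*Proof:* For a regular plant, let $q$ attain (1). Since $q(A)=0$, condition (7) holds with $Q_j=q_j$ and any $\Gamma>\gamma_m(a)$. Lemma 4.1 gives (11).

For a general plant, append $\delta x$ and $\delta u$ to $z$, and add independent noises of covariance $\delta^2I$ to $w$ and $v$. The new plant is regular and has the same $A$. Each fixed stable loop remains stable, and its cost and channel-input covariance decrease to their original values as $\delta\downarrow0$. Hence the new $\mathcal I(D)$ is at least the original one, and the new $D_j$ converge to the original ones. Let $\delta\downarrow0$. ∎

Rearranging (11) gives an exchange rate between SNR and delay.

***Corollary 4.1:*** Let $p=1$ and $n\le m\le h$. If $s>\gamma_m(a)$, the infimum cost $D^*$ of the auxiliary loop with SNR at most $s$ satisfies

$$D^*-D_h\le\frac{\gamma_m(a)}{s-\gamma_m(a)}\,(D_h-D_{h-m}).$$

So at any SNR above $2\gamma_m(a)$, the channel noise costs no more than the last $m$ samples of delay. The following converse holds for arbitrary coders.

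***Theorem 4.2:*** Let $a$ be real and monic, $h\ge1$ and $0<\gamma<\gamma_h(a)$. There is a plant with scalar $u$ and $y$, characteristic polynomial $a$, and $D_0=0<D_h$, such that

$$\min\{2^{2\mathcal R(D)},\,1+\varphi(D)\}\ge\frac{\gamma D_h}{D-D_h}\qquad\text{for all }D>D_h.\tag{12}$$

The plant formed by $p$ independent copies satisfies $2^{2\mathcal R(D)/p}\ge\gamma D_h/(D-D_h)$.

*Proof:* Take $(A,B)$ controllable with characteristic polynomial $a$. Choose $K$ so that $A+BK$ is stable and shares no eigenvalue with $A$. Then $(K,A)$ is observable, so the sequences $g_j=KA^j\ell$, $\ell\in\mathbb R^n$, include all those in (2). The vectors $\ell$ with $(A,\ell)$ controllable are dense. We may therefore choose one with

$$g_h^2\ge\gamma\sum_{j<h}g_j^2>0.$$

Choose $C$ with $C(\zeta I-A)^{-1}\ell=\zeta^{n-1}/a(\zeta)$. Set $v=0$, $z=u-Kx$ and $w_k=\ell e_k$, where $e$ is standard white Gaussian noise. Since $C\ell=1$,

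$$\det(\zeta I-A+\ell CA)=a(\zeta)\,\zeta\,C(\zeta I-A)^{-1}\ell=\zeta^n.$$

Thus $(C,A)$ is detectable, and the observer with gain $\ell$ recovers $x_k$ exactly after $n$ steps. Applying $K$ to the predicted state gives $D_0=0$ and $D_h\le\sum_{j<h}g_j^2$.

Now fix any coder and $k\ge1$. Let $o_k$ be the word sent at time $k$, and let $\mathcal F=(x_0,e^{k-2},\theta)$. All earlier words are functions of $\mathcal F$. Therefore

$$z_{k+h}=-\sum_{j=0}^hg_je_{k+h-1-j}+\text{a function of }(\mathcal F,o_k).$$

The terms with $j<h$ are independent of the remaining terms. This is also true without a rate constraint, so $D_h=\sum_{j<h}g_j^2$. The Gaussian rate-distortion bound for $e_{k-1}$ gives

$$\mathcal Ez_{k+h}^2\ge D_h+g_h^2\,2^{-2I_k},\qquad I_k=I(e_{k-1};o_k\mid\mathcal F)\le R(k).$$

Averaging over $k$ and using convexity proves the bound on $\mathcal R(D)$.

For the auxiliary loop, replace $\theta$ by $\eta^{k-1}$ and $o_k$ by $r_k$, and use $I_k\le\frac12\log(1+\mathcal Et_k^2/\sigma^2)$. For $p$ copies, $D_h$ is multiplied by $p$, and the last term becomes $p\,g_h^2\,2^{-2I_k/p}$. ∎

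Letting $D\downarrow D_h$ in (12) shows that, for $m=h$, the constant in (11) cannot be reduced for any characteristic polynomial. For $1\le h<n$, no finite constant works. It remains to find how large the constant can be.

***Theorem 4.3:*** For every real monic polynomial $a$ of degree $n$ and every $m\ge n$,

$$M(a)^2\le1+\gamma_m(a)\le c(n,m)\,M(a)^2.\tag{13}$$

The upper bound is attained by $a=(\zeta-1)^n$.

For the proof, see the Appendix. When $a$ is the characteristic polynomial, (3) and (13) show that $\gamma_h(a)\to\mu^2-1$, the minimal SNR for stabilization by state feedback [3]. Also, the SNR $2\gamma_h(a)$ from Corollary 4.1 corresponds to an information rate of at most $\log\mu+\frac12+\frac12\log c(n,h)$. For long delays, this is essentially half a bit above the stabilization rate.

With several inputs, a scalar polynomial in (7) would charge the stabilization rate $p$ times. An all-pass factor avoids this.

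***Theorem 4.4:*** For any $p$, if $n\le m\le h$ and $D>D_h$, then

$$\mathcal I(D)\le\frac p2\log\Big(1+\big(c(n,m)\mu^{2/p}-1\big)\frac{D-D_{h-m}}{D-D_h}\Big).\tag{14}$$

*Proof:* As in Theorem 4.1, we may assume regularity. Choose real coordinates with $A=\operatorname{diag}(A_u,A_s)$, where $A_u$ carries the eigenvalues of modulus greater than one. Write $F_0=[H_u\ H_s]$. The pair $(H_u,A_u)$ is observable, so

$$A_u^TYA_u=Y+H_u^TH_u$$

has a solution $Y\succ0$. Put

$$V=I+H_uY^{-1}H_u^T,\qquad J_u=A_uY^{-1}H_u^TV^{-1},\qquad J=\begin{bmatrix}J_u\\0\end{bmatrix}.$$

If $A_u$ is absent, take $V=I$ and $J=0$. The determinant and matrix inversion lemmas give

$$\det V=\mu^2,\qquad A_u-J_uH_u=Y^{-1}A_u^{-T}Y,\qquad Y^{-1}=A_uY^{-1}A_u^T-J_uVJ_u^T.$$

The last equation is a filtering Riccati equation with no process noise. Its return-difference identity [18] states that

$$\Theta(\zeta)=I-F_0(\zeta I-A+JF_0)^{-1}J$$

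satisfies $\Theta\Theta^*=V$ on the unit circle.

Form a monic polynomial $\tilde a$ from $a$ by replacing each zero outside the unit circle by its reciprocal. Then $M(\tilde a)=1$, and $\tilde a$ annihilates the block triangular matrix $A-JF_0$. By Theorem 4.3, $\tilde a$ has a real monic multiple $q$ of degree $m$ with $\|q\|^2\le c(n,m)$.

It follows that $q\Theta=\zeta^mI+\sum_{j<m}Q_j\zeta^j$ is a matrix polynomial. So is

$$q\,\Theta F_0(\zeta I-A)^{-1}=q\,F_0(\zeta I-A+JF_0)^{-1}.$$

Its coefficient of $\zeta^{-1}$ at infinity vanishes, which is the identity in (7). Parseval's identity gives $I+\sum_{j<m}Q_jQ_j^T=\|q\|^2V$. Apply Lemma 4.1 with $\Gamma=c(n,m)V-I\succ0$. ∎

We can now evaluate (4).

***Corollary 4.2:*** Let $0<\varepsilon\le1$. If $1\le h<n$, then $\Delta_p(n,h,\varepsilon)=\infty$. If $h\ge n$, then

$$-\frac p2\ \le\ \Delta_p(n,h,\varepsilon)-\frac p2\log\frac{(h+n)!\,(h-n)!}{\varepsilon\,(h!)^2}\ \le\ 0.755\,p+1.$$

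For $p=1$, the same holds when (4) is restricted to plants of order $n$ with scalar $u$ and $y$.

*Proof:* The first claim follows from Theorem 4.2, since $\gamma_h(a)=\infty$.

Let $h\ge n$ and $c=c(n,h)$. With $m=h$ and $D=(1+\varepsilon)D_h$, we have $1\le\rho\le2/\varepsilon$. So (14) gives $\mathcal I(D)\le\log\mu+\frac p2\log(2c/\varepsilon)$, and (5) gives the upper bound.

For the lower bound, apply Theorem 4.2 twice. The choice $a=(\zeta-1)^n$ has $\mu=1$ and $\gamma_h(a)=c-1$, so $\Delta_p\ge\frac p2\log((c-1)/\varepsilon)$. The choice $a=\zeta^{n-1}(\zeta-\lambda)$ with $\lambda>1$ has $\mu=\lambda^p$ and $\gamma_h(a)\ge\lambda^2-1$. Letting $\lambda\to\infty$ gives $\Delta_p\ge\frac p2\log(1/\varepsilon)$. Finally, $\max(c-1,1)\ge c/2$. ∎

## V. NUMERICAL EXAMPLE

The plant simulated in [1] has $a=(\zeta-2)(\zeta-0.5789)$, so its stabilization rate is one bit. Evaluating (1) and Corollary 4.1 with $m=h$ gives the rounded values below. Rates are information rates $\frac12\log(1+\mathrm{SNR})$, as in the lower-bound curves of [1].

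| Delay $h$ | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|
| $\gamma_h(a)$ | 7.99 | 4.55 | 3.60 | 3 |
| Bits ensuring $D^*-D_h\le D_h-D_0$ | 2.04 | 1.67 | 1.52 | 1.40 |
| Bound on $(D^*-D_h)/D_h$ at 3 bits | 14.5% | 7.8% | 6.1% | 5% |

For $h\ge2$, the three-bit observation of [1] therefore follows from the two poles alone. It holds for every choice of zeros, noise covariances and cost weights. For $h=1$, it depends on the particular plant: by Theorem 4.2, other plants with these poles need arbitrarily many bits for the same relative accuracy.

For plants of order ten, the penalty $\frac12\log c(10,h)$ is $8.75$ bits at $h=10$ and $0.72$ bits at $h=100$.

## VI. CONCLUSIONS

The data rate needed to approach the best delayed performance has been studied for Gaussian LTI plants and constant delays. Once the delay reaches the order of the plant, this rate is bounded in terms of the poles, the delay, the number of inputs and the relative accuracy. For a single input, the optimal constant in the SNR bound is given by a least-squares problem on the characteristic polynomial. The worst-case operational rate above the stabilization rate has been determined to within a constant number of bits per input. These are worst-case statements, and a particular plant may need less. Random delays and fixed-length codes have not been treated.

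## APPENDIX

Symbols introduced here are local to the Appendix. For integers $N>n\ge0$, put

$$\kappa(n,N)=\prod_{k=1}^n\frac{N+k}{N-k}.$$

### A. An inequality for Wronskians

***Lemma A.1:*** Let $P$ and $R$ be complex polynomials of degree at most $n$, let $N>n\ge1$, and put $W=NPR+\zeta(PR'-P'R)$. Then

$$N|P_nR_0|\le\kappa(n,N)\,M(W).$$

*Proof:* By continuity, we may assume that $P$ and $R$ have degree $n$ and nonzero constant terms. We may also assume that the zeros $z_1,\dots,z_n$ of $P$ are simple and are not zeros of $R$. Then $W$ has $2n$ zeros $x_j$, none equal to any $z_k$. Define

$$c_{jk}=\frac{z_k}{x_j-z_k},\qquad e_{kl}=\frac{2z_k}{z_k-z_l}\quad(k\ne l).$$

These satisfy

$$e_{kl}+e_{lk}=2,\qquad2c_{jk}c_{jl}=-e_{lk}c_{jk}-e_{kl}c_{jl}.\tag{15}$$

The function $\zeta^{N-1}W/P^2$ is the derivative of $\zeta^NR/P$, so its residue at $z_k$ vanishes. This means that

$$\sum_jc_{jk}+\sum_{l\ne k}e_{kl}=N-1.\tag{16}$$

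These are the Bethe equations of the trigonometric Gaudin model [15], and the permanents below are coordinates of its Bethe vectors.

For sets $S\subset\{1,\dots,2n\}$ and $I\subset\{1,\dots,n\}$ of equal size, let $\psi(S,I)$ be the permanent of $(c_{jk})_{j\in S,k\in I}$. Put $f(S)=\sum_I\psi(S,I)$, with $f(\emptyset)=1$. We write $S+j$ and $I-k$ for adding and deleting an element.

Let $|I|=|S|+1$. Expanding along row $j$, applying (15), and recombining along column $l$ gives

$$\begin{aligned}\sum_{k\in I}\sum_{j\in S}c_{jk}\psi(S,I-k)&=\sum_{k\ne l\in I}\sum_{j\in S}c_{jk}c_{jl}\,\psi(S-j,I-k-l)\\&=-\sum_{k\ne l\in I}e_{kl}\,\psi(S,I-k).\end{aligned}$$

Together with (16), this yields

$$\sum_{j\notin S}\psi(S+j,I)=\sum_{k\in I}\sum_{j\notin S}c_{jk}\psi(S,I-k)=\sum_{k\in I}\Big(N-1-\sum_{l\notin I}e_{kl}\Big)\psi(S,I-k).$$

Sum over $I$, and put $t=n-|S|$. By the first identity in (15), each permanent on the right receives the coefficient $t(N-1)-t(t-1)$. Hence

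$$\sum_{j\notin S}f(S+j)=t(N-t)f(S).$$

Let $\Phi_t=\max_{|S|=n-t}|f(S)|$. The left side has $n+t$ terms, so

$$\Phi_t\le\frac{n+t}{t(N-t)}\,\Phi_{t-1},\qquad1\le t\le n.\tag{17}$$

Since $\Phi_n=1$, it follows that $\Phi_0>0$.

Choose $S$ of size $n$ with $|f(S)|=\Phi_0$. Because $c_{jk}x_j/z_k=1+c_{jk}$, expanding the permanent of $(1+c_{jk})_{j\in S,\,k\le n}$ gives

$$\frac{\prod_{j\in S}x_j}{\prod_kz_k}\,f(S)=\sum_{T\subset S}(n-|T|)!\,f(T).$$

By (17) and the Chu–Vandermonde identity,

$$\frac{\prod_{j\in S}|x_j|}{\prod_k|z_k|}\le\sum_{t=0}^n\binom nt\prod_{s=1}^t\frac{n+s}{N-s}={}_2F_1(-n,n+1;1-N;1)=\kappa(n,N).$$

Finally, $\prod_k|z_k|=|P_0/P_n|$, while

$$\prod_{j\in S}|x_j|\ge\prod_{j=1}^{2n}\min(1,|x_j|)=\frac{|W_0|}{M(W)}=\frac{N|P_0R_0|}{M(W)}.$$

The claim follows. ∎

### B. Proof of Theorem 4.3

The lower bound follows from $\|q\|\ge M(q)\ge M(a)$.

For the equality case, recall that $1+\gamma_m(a)$ is the ratio of the Toeplitz determinants of $|a|^2$ of sizes $m-n+1$ and $m-n$. For $|\zeta-1|^{2n}$, the determinant of size $k$ is $\prod_{j=0}^{k-1}j!\,(j+2n)!/((j+n)!)^2$ [19]. The ratio is $c(n,m)$.

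The upper bound is proved in four steps.

*1) Reduction to an eigenvalue bound.* Let $\mathcal W_n$ be the set of nonzero, nonnegative trigonometric polynomials of degree at most $n$. For $w\in\mathcal W_n$ and $d\ge1$, define a Hermitian form on $\mathbb C^2$ by

$$H_{d,w}(\alpha_0,\alpha_1)=\min\Big\{\int|b|^2w:\ \deg b\le d,\ b_0=\alpha_0,\ b_d=\alpha_1\Big\}.$$

It is a Schur complement of a positive definite Toeplitz matrix, so it depends smoothly on $w$. Denote its eigenvalues by $L_d(w)\le U_d(w)$. We will prove that

$$U_d(w)\le\kappa(n,n+d)\,M(w)\qquad\text{for all }w\in\mathcal W_n.\tag{18}$$

To see that this suffices, take $w=|a|^2$, $N=m+1$ and $d=N-n$. The reversal $b^*(\zeta)=\zeta^d\,\overline{b(1/\bar\zeta)}$ preserves $|b|$ on the circle. Hence both diagonal entries of $H_{d,w}$ equal $1+\gamma_m(a)$.

Write $w=|\zeta-\lambda|^2w_1$ with $|\lambda|\le1$ and $w_1\in\mathcal W_{n-1}$, so that $M(w_1)=M(w)=M(a)^2$. The minimizers defining $H_{d+1,w_1}$ form a two-dimensional space. It contains a nonzero element $(\zeta-\lambda)b$, whose end coefficients $(-\lambda b_0,b_d)$ are not both zero. Then

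$$L_d(w)(|b_0|^2+|b_d|^2)\le\int|b|^2w\le U_{d+1}(w_1)(|\lambda b_0|^2+|b_d|^2).$$

Thus $L_d(w)\le U_{d+1}(w_1)$. Taking the trace of $H_{d,w}$ and applying (18) twice gives

$$1+\gamma_m(a)\le\tfrac12\big[\kappa(n-1,N)+\kappa(n,N)\big]M(a)^2=c(n,m)M(a)^2.$$

*2) An extremal weight.* We prove (18) by induction on $n$, with $d$ fixed. The case $n=0$ is immediate. By homogeneity and compactness, $U_d/M$ has a maximizer $w\in\mathcal W_n$. If its degree is less than $n$, the induction hypothesis applies, because

$$\kappa(n,n+d)=\frac{(d+2n)!\,(d-1)!}{(d+n)!\,(d+n-1)!}$$

increases with $n$.

Otherwise, normalize so that $M(w)=1$. By the Fejér–Riesz theorem, $w=|\chi|^2$, where $\chi=\prod_{j=1}^n(\zeta-\lambda_j)$ and $0<|\lambda_j|\le1$. Put $U=U_d(w)$, $N=n+d$ and $v=\zeta^nw$. The polynomial $v$ has degree $2n$, and its zeros are the $\lambda_j$ and the $1/\bar\lambda_j$.

Let $b$ be the minimizer associated with a top eigenvector of $H_{d,w}$. Replacing it by $b+b^*$ or $i(b-b^*)$ and scaling, we may assume that $b=b^*$ and $|b_0|=1$. Then $\int|b|^2w=2U$. The normal equations say that the Fourier coefficients of $bw$ with indices $0,\dots,d$ are $Ub_0,0,\dots,0,Ub_d$. Since $bv$ equals its own reversal,

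$$bv=P+\zeta^NP^*,\qquad\deg P=n,\quad P_0=b_0v_0,\quad P_n=Ub_0,\tag{19}$$

where $P^*(\zeta)=\zeta^n\overline{P(1/\bar\zeta)}$.

For any smooth path $w_t$ in $\mathcal W_n$ with $w_0=w$, maximality gives

$$E(t)\triangleq H_{d,w_t}(b_0,b_d)\le2U\,M(w_t),\tag{20}$$

with equality at $t=0$. Since $b$ is the minimizer at $t=0$, we have $E'(0)=\int|b|^2\dot w_0$.

*3) The Wronskian of the extremal weight.* Let $W$ be as in Lemma A.1 with $R=P^*$. By (19), $\zeta^{N-1}W=P(bv)'-P'bv$ and $W_0=NUv_0$. Partial fractions therefore give

$$\frac{W}{\zeta v}=\frac{NU}{\zeta}+\sum_{v(x)=0}\frac{\varpi(x)}{\zeta-x},\qquad\varpi(x)=x^{-N}P(x)b(x),\tag{21}$$

where zeros are counted with multiplicity. At a zero $x$ of $v$, (19) also gives

$$\overline{\varpi(1/\bar x)}=P^*(x)b(x)=-\varpi(x).\tag{22}$$

By (19), the coefficient of $\zeta^k$ in the polynomial $bv/(\zeta-x)$ is $-x^{-k-1}P(x)$ for $n\le k<N$. For $k=n-1$, it is $-x^{-n}P(x)+P_n$. Since $|b|^2w=\zeta^{-N}b\cdot bv$, taking a constant term yields

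$$\int|b|^2w\,\frac{\zeta}{\zeta-x}=b_dP_n-\varpi(x)=U-\varpi(x).\tag{23}$$

Now replace one zero $\lambda$ of $\chi$ by $\lambda e^{t\alpha}$. By (23),

$$E'(0)=-2\operatorname{Re}\Big[\alpha\int|b|^2w\,\frac{\lambda}{\zeta-\lambda}\Big]=2\operatorname{Re}\big[\alpha(U+\varpi(\lambda))\big].$$

If $M(w_t)=1$ for small $|t|$, then (20) forces $E'(0)=0$. There are two cases.

- If $|\lambda|<1$, every complex $\alpha$ is allowed. Hence $\varpi(\lambda)=-U$, and (22) gives $\varpi(1/\bar\lambda)=U$.
- If $|\lambda|=1$, the choice $\alpha=i$ shows that $\varpi(\lambda)$ is real. By (22) it is also imaginary, so it vanishes.

Let $\lambda_1,\dots,\lambda_s$ be the zeros of $\chi$ in the open disc, possibly none. On the unit circle, (21) becomes

$$W=Uv\,(N-\beta),\qquad\beta(\zeta)=\sum_{j=1}^s\frac{1-|\lambda_j|^2}{|\zeta-\lambda_j|^2}.\tag{24}$$

*4) The second-order condition.* Put $\nu=|b|^2w/(2U)$, so that $\int\nu=1$. Let $g$ be a real continuous function on the circle such that $wg$ is a trigonometric polynomial of degree at most $n$. Then $w_t=w(1+tg)$ lies in $\mathcal W_n$ for small $|t|$.

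By the normal equations, every competitor $\tilde b$ in the definition of $E(t)$ satisfies $\int\tilde b\,\bar b\,w=2U$. The Cauchy–Schwarz inequality gives $E(t)\ge2U/\int\nu(1+tg)^{-1}$. Combining this with (20),

$$\ln\int\frac{\nu}{1+tg}+\int\ln(1+tg)\ge0.$$

The terms of first and second order in $t$ imply

$$\int\nu g=\int g,\qquad\int g^2\le2\int\nu g^2.\tag{25}$$

The Takenaka–Malmquist functions

$$f_j=\frac{\sqrt{1-|\lambda_j|^2}}{\zeta-\lambda_j}\prod_{i<j}\frac{1-\bar\lambda_i\zeta}{\zeta-\lambda_i},\qquad1\le j\le s,$$

are orthonormal on the circle, and $\sum_j|f_j|^2=\beta$. For $f$ in their span, $\chi f$ is a polynomial of degree less than $n$, so (25) applies to $g=|f|^2$. It gives $\|\chi bf\|^2=2U\|f\|^2$.

Hence the polynomials $\chi bf_j/\sqrt{2U}$ are orthonormal and have degree less than $N$. On such polynomials, evaluation at a point of the circle has squared norm $N$. Bessel's inequality therefore gives $\nu\beta\le N$ everywhere on the circle.

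Taking $g=\beta$ in (25), we obtain

$$\int\beta^2\le2\int\nu\beta^2\le2N\int\beta.$$

Thus $M(N-\beta)\le\|N-\beta\|\le N$. Since $M(v)=1$, (24) gives $M(W)\le UN$. Lemma A.1 and (19) now yield

$$NU^2=N|P_nP_0^*|\le\kappa(n,N)\,UN.$$

So $U\le\kappa(n,N)$, which proves (18) and the theorem. ∎

## REFERENCES

[1] M. Barforooshan, J. Østergaard, and M. S. Derpich, "Interplay between transmission delay, average data rate, and performance in output feedback control over digital communication channels," arXiv:1702.06445, 2017.

[2] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[3] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[4] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

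[5] E. I. Silva, M. S. Derpich, J. Østergaard, and M. A. Encina, "A characterization of the minimal average data rate that guarantees a given closed-loop performance level," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[6] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[8] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[9] A. J. Rojas, J. H. Braslavsky, and R. H. Middleton, "Fundamental limitations in control over a communication channel," *Automatica*, vol. 44, 2008.

[10] A. Chiuso, N. Laurenti, L. Schenato, and A. Zanella, "LQG-like control of scalar systems over communication channels: The role of data losses, delays and SNR limitations," *Automatica*, vol. 50, 2014.

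[11] M. Barforooshan, M. S. Derpich, P. A. Stavrou, and J. Østergaard, "The effect of time delay on the average data rate and performance in networked control systems," arXiv:1809.01071, 2018.

[12] J. Dégot, "Finite-dimensional Mahler measure of a polynomial and Szegő's theorem," *J. Number Theory*, vol. 62, 1997.

[13] F. Amoroso, "A remark on a theorem of Szegő," *Ramanujan J.*, vol. 1, 1997.

[14] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.

[15] E. Mukhin and A. Varchenko, "Quasi-polynomials and the Bethe ansatz," arXiv:math/0604048, 2006.

[16] E. Mukhin, V. Tarasov, and A. Varchenko, "The B. and M. Shapiro conjecture in real algebraic geometry and the Bethe ansatz," *Ann. of Math.*, vol. 170, 2009.

[17] K. J. Åström, *Introduction to Stochastic Control Theory*, Academic Press, 1970.

[18] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*, Prentice-Hall, 1979.

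[19] A. Böttcher and B. Silbermann, "Toeplitz matrices and determinants with Fisher–Hartwig symbols," *J. Funct. Anal.*, vol. 63, 1985.
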